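# Approximation Thresholds for the Consensus String and the $L_\infty$-Distance of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Lyngsø and Pedersen showed that the probability of the most likely string of a hidden Markov model with $n$ states is hard to approximate within $n^{1/2-\epsilon}$, even over a binary alphabet, and deduced hardness for the $L_\infty$-distance between two models. We determine the approximability of both quantities up to a factor $(\log n)^{o(1)}$ in the exponent. If 3SAT requires nearly exponential time, neither can be approximated in polynomial time within $2^{n/(\log n)^{1+\epsilon}}$, even for acyclic binary models. Conversely, the $L_\infty$-distance between two arbitrary models can be approximated within $2^{\epsilon n(\log\log n)^2/\log n}$ in randomized polynomial time, despite cancellation and exponentially long optimal strings. Over a fixed alphabet we achieve $2^{\epsilon n/\log n}$ for acyclic models and $2^{\epsilon n/\log^2 n}$ for layered models, and both powers of the logarithm are optimal.

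**Keywords** Hidden Markov Models, Consensus String, Distance Measures, Hardness of Approximation

## 1 Introduction

A hidden Markov model assigns a probability to a string by summing over all sequences of states that can emit it. These models are standard tools in speech recognition and biological sequence analysis, largely because the sum is easy to evaluate for a given string. Optimizing over strings is much harder. Two basic problems of this kind are to find the most likely string of a model, its *consensus string*, and to find the string on which two models disagree most, which gives their $L_\infty$-distance.

The first problem is **NP**-hard [3, 14]. In [14], Lyngsø and Pedersen prove that for binary models with $n$ states the consensus probability cannot be approximated in polynomial time within $n^{1/4-\epsilon}$ unless $\mathbf P=\mathbf{NP}$, or within $n^{1/2-\epsilon}$ unless $\mathbf{ZPP}=\mathbf{NP}$. They transfer these bounds to the $L_\infty$-distance. Combining independent copies of an instance raises such gaps to $2^{n^{1-\epsilon}}$. This is done in [17] for Bayesian networks, in [4] for sum-product networks and, closest to our setting, by Kimelfeld and Ré [12] for transduced Markov sequences. We therefore regard the bound $2^{n^{1-\epsilon}}$ as known. On the algorithmic side, the most likely path gives a factor $2^{O(n)}$ for the consensus string of an acyclic model, and [8] gives an exact pseudo-polynomial algorithm. For distances other than $L_\infty$, see e.g. [2, 5, 10, 11].

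In this paper we show that, for every fixed alphabet with at least two symbols, the best polynomial time factor for both problems is
$$2^{\,n/(\log n)^{1+o(1)}}.$$
For *layered* models, where each state belongs to one position of the string, it is $2^{n/(\log n)^{2+o(1)}}$. The lower bounds assume the Satisfiability Hypothesis [15], which is weaker than the exponential time hypothesis. An assumption beyond $\mathbf P\ne\mathbf{NP}$ is to be expected, since our algorithm reaches every factor $2^{n/(\log n)^c}$ in randomized quasi-polynomial time. The lower bounds are proved for the consensus string, and the upper bounds cover the more general problem of comparing two models.

The hardness proof reuses states at different positions of the string, so that a formula can be tested with a linear number of states. The algorithms propagate pruned sets of forward vectors, as is done in [7] for MAP inference and in [2, 10] for the variation distance. When two models are compared, a partial sum over paths is no longer a lower bound on the whole sum. The main new ingredients are a pruning rule that tolerates this cancellation, and a reduction from cyclic to acyclic instances that works for signed weights.

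Sect. 2 fixes notation and Sect. 3 proves the lower bounds. Sect. 4 treats acyclic and layered models, and Sect. 5 treats arbitrary models. Sect. 6 lists what remains open.

## 2 Hidden Markov Models

We use the definitions of [14]. A model $M$ over $\Sigma$ has a start-state, an end-state, and further states that are either silent or emit one symbol. The transition probabilities $a_{p,q}$ and emission probabilities $e_{q,\sigma}$ are rationals written in binary. No transition enters the start-state or leaves the end-state, and the end-state is reachable from every state. The probability of generating $s$ is $P_M(s)$.

A model is *acyclic* if its transition graph is acyclic. It is *layered* if only its start- and end-state are silent, and its states can be split into layers $0,1,\dots$, with the start-state in layer $0$, so that every transition leads to the next layer.

An instance is a single model $M$ or a pair $M,M'$, and $n$ is its total number of states. We write $\mathrm{opt}$ for $\max_sP_M(s)$ in the first case and for $\max_s|P_M(s)-P_{M'}(s)|$ in the second. To approximate within $\rho$ is to return a number in $[\mathrm{opt}/\rho,\mathrm{opt}]$, with probability at least $2/3$ if the algorithm is randomized. Guarantees are stated for sufficiently large $n$, and logarithms are binary.

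Both problems have the same matrix form. Eliminate the inner silent states as in [14, Lemma 3], which preserves acyclicity, and add an end marker $\dashv$ to the alphabet. Put $Q_\sigma(p,q)=a_{p,q}e_{q,\sigma}$ if $q$ is an emitting state, and $Q_\dashv(p,q)=a_{p,q}$ if $q$ is an end-state. All other entries are zero, so the sum of these matrices is substochastic. For any family of matrices indexed by symbols, a word as subscript denotes the corresponding product.

Let the row vector $x$ be $1$ at the start-state of $M$, $-1$ at that of $M'$ if present, and $0$ elsewhere. Let the column vector $y$ indicate the end-states. Then
$$\mathrm{opt}=\max_w|f(w)|,\qquad f(w)=xQ_wy, \tag{1}$$
and $f(w)=0$ unless $w\in\Sigma^*\dashv$.

The spans of $\{xQ_w:|w|\le t\}$ stop growing before $t=n$. Hence $\mathrm{opt}=0$ can be tested in polynomial time [18]. Otherwise some word shorter than $n$ has a non-zero value, so $\mathrm{opt}\ge\lambda$ for a computable $\lambda=2^{-\mathrm{poly}}$. Here poly denotes a polynomial in the input size. From any state, a run ends within $n$ steps with probability at least $2^{-\mathrm{poly}}$. So we can also compute a polynomially bounded $J$ such that, when $\mathrm{opt}>0$, every optimal word is shorter than $2^J$.

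## 3 Approximating the Most Likely String

We use the Satisfiability Hypothesis (SH) [15] in the following form: for no $\epsilon>0$ can 3SAT with $m$ clauses be decided in time $2^{O(m^{1-\epsilon})}$. To exclude randomized approximation algorithms we assume it for randomized algorithms.

We also use Dinur's nearly linear PCP theorem [9]. It gives a constant $\alpha>0$ and a polynomial time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $m(\log m)^{O(1)}$ clauses. Satisfiable formulas remain satisfiable, and in the image of an unsatisfiable formula no assignment satisfies more than a fraction $1-\alpha$ of the clauses. Under SH this gap problem has no $2^{O(m^{1-\epsilon})}$ time algorithm either.

Let $\mathrm{sat}(\varphi)$ be the largest number of clauses of $\varphi$ that one assignment satisfies. We first express this number as a count of paths.

**Lemma 1.** *From a 3-CNF formula $\varphi$ with $m$ clauses we can in polynomial time construct an acyclic nondeterministic automaton over $\{0,1,2,\#\}$, with $O(m)$ states and one initial and one final state, such that*

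- *the transitions labelled $\#$ are exactly those entering the final state, and*
- *the largest number of accepting paths of any word is $\mathrm{sat}(\varphi)$.*

*With $O(m^2)$ states the automaton can be made layered.*

*Proof.* Let the variables be $z_1,\dots,z_v$, where $v\le3m$, and put $T=m+v$. Number the literals of each clause $0,1,2$, repeating a literal if necessary. The intended word selects one literal from each clause, then lists an assignment, and ends with $\#$.

The states are $p_1,\dots,p_m$, with $p_1$ initial, countdown states $c_{b,t}$ and waiting states $w_t$ for $b\in\{0,1\}$ and $1\le t\le T$, and the final state. On each of the symbols $0,1,2$ there are transitions
$$p_j\to p_{j+1},\qquad c_{b,t}\to c_{b,t-1},\qquad w_t\to w_{t+1},$$
whenever both states exist. If literal $k$ of clause $j$ is made true by $z_i=b$, there is a transition $p_j\to c_{b,m+i-j}$ on $k$. Finally, $c_{b,1}\to w_1$ on $b$, and each $w_t$ leads to the final state on $\#$.

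Fix any word $s$. For each $j$, at most one accepting path leaves the $p$-states at $p_j$. If $s_j$ selects a literal made true by $z_i=b$, this path reads position $m+i$ in state $c_{b,1}$, so it exists only if $s_{m+i}=b$. Set $z_i=1$ if $s_{m+i}$ exists and equals $1$, and $z_i=0$ otherwise. This assignment satisfies every clause that contributes a path. Conversely, the intended word for an optimal assignment, selecting true literals where possible, has $\mathrm{sat}(\varphi)$ accepting paths.

For the layered version, pair each state with the number of symbols read, and allow $\#$ only at position $T+1$. □

All clauses share the same countdown states, and a path remembers which variable to inspect only through the time at which it occupies them. We now amplify by concatenation, as in [12], and make all paths equally likely, as in [14].

**Lemma 2.** *Given $\varphi$ and $r\ge1$, we can in time polynomial in $m$ and $r$ construct an integer $\gamma$ and an acyclic binary model $M$ without inner silent states such that*
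$$\max_sP_M(s)=\mathrm{sat}(\varphi)^r/\gamma .$$
*The model has at least $r$ and at most $O(mr)$ states. With $O(m^2r)$ states it can be made layered.*

*Proof.* Join $r$ copies of the automaton in series. An accepted word splits uniquely at its $\#$ symbols, so the largest number of accepting paths is $\mathrm{sat}(\varphi)^r$.

Split each non-initial state according to the symbol on which it is entered. Replace each resulting state by two consecutive states that emit a two-bit code for that symbol. Add an end-state after the last copy, and delete all states that lie on no path from start to end.

Let $N(q)$ be the number of paths from $q$ to the end-state, and give each edge $(p,q)$ the probability $N(q)/N(p)$. These probabilities sum to one at each $p$, and every complete path has probability $1/\gamma$, where $\gamma=N(\mathrm{start})$. □

**Proposition 1.** *Assume SH and let $\epsilon>0$. For acyclic binary models without inner silent states, the probability of the most likely string cannot be approximated*

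- *within $2^{n/(\log n)^{1+\epsilon}}$ in polynomial time,*
- *within $2^{n/(\log n)^{2+\epsilon}}$ in polynomial time, even if the model is layered, or*
- *within $2^{n^{1-\beta}}$ in time $2^{O(n^{\beta-\epsilon})}\mathrm{poly}$, for any fixed $\beta\in(\epsilon,1)$.*

*Proof.* Apply Lemma 2 to an instance of the gap problem with $m$ clauses. The optimum is either $m^r/\gamma$ or at most $(1-\alpha)^rm^r/\gamma$. Since $(1-\alpha)^{-r}>2^{\alpha r}$, an approximation within $2^{\alpha r}$ separates the cases.

We have $r\le n\le cm^kr$ for a constant $c$, where $k=1$ for the acyclic model and $k=2$ for the layered one. For the first two claims take $\log r=\lceil(cm^k/\alpha)^{1/(k+\epsilon)}\rceil$. Then
$$\frac{n}{(\log n)^{k+\epsilon}}\le\frac{cm^kr}{(\log r)^{k+\epsilon}}\le\alpha r,$$
and the gap problem is solved in time $2^{O(m^{k/(k+\epsilon)})}$, contrary to SH.

For the third claim take $k=1$ and $r=\lceil((cm)^{1-\beta}/\alpha)^{1/\beta}\rceil$. Then $n^{1-\beta}\le\alpha r$ and $n=O(m^{1/\beta})$, so the gap problem is solved in time $2^{O(m^{1-\epsilon/\beta})}$. □

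**Corollary 1.** *Proposition 1 also holds for the $L_\infty$-distance between two binary models.*

*Proof.* We use a variant of [14, Lemma 4] that needs no new symbol. Let $M'$ be $M$ with one more state, emitting $0$, just before the end-state. The strings of $M$ have even length and those of $M'$ have odd length. Hence $\|P_M-P_{M'}\|_\infty=\max_sP_M(s)$, and only the constant $c$ changes. □

## 4 Comparing Acyclic Models

We approximate (1) by extending words from left to right while keeping few of the vectors $xQ_w$. The choice of vectors uses nets in spaces of small dimension. Efficient constructions of such nets are known [6], and we include a short one for completeness. Sums of sets are Minkowski sums.

**Lemma 3.** *Let $Z=-Z\subseteq\mathbf R^B$ be a polytope given as a linear image of an explicit rational polytope, and let $0<\delta\le1/4$. In time $\delta^{-O(B)}\mathrm{poly}$ we can find $S\subseteq Z$ with $|S|\le\delta^{-O(B)}$ and $Z\subseteq S+\delta Z$.*

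*Proof.* Work in the span of $Z$. By linear programming, find a centred parallelotope $P\subseteq Z$ of full dimension. Put $Z_i=Z\cap2^iP$. Then $Z_i\subseteq Z_{i+1}\subseteq2Z_i$, and $Z_i=Z$ for some polynomially bounded $i$. The norm with unit ball $Z_i$ can be evaluated by linear programming.

We construct sets $S_i$ of size at most $11^B$ with $Z_i\subseteq S_i+\frac12Z_i$. For $Z_0=P$, halve each side and take the centres. Given $S_i$, applying its covering property three times yields
$$Z_{i+1}\subseteq S'+\tfrac14Z_{i+1},\qquad S'=2S_i+S_i+\tfrac12S_i .$$
Discard the points of $S'$ outside $\frac54Z_{i+1}$. Let $S_{i+1}$ be a maximal subset of the rest with pairwise $Z_{i+1}$-distances above $1/4$. It has the covering property, and comparing volumes gives $|S_{i+1}|\le11^B$.

Iterating the last covering $\lceil\log(2/\delta)\rceil$ times covers $Z$ by $\delta^{-O(B)}$ translates of $\frac\delta2Z$. Discard the centres outside $(1+\delta/2)Z$ and divide the others by $1+\delta/2$. This moves each of them into $Z$, by a distance of at most $\delta/2$. □

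Split the coordinates of $\mathbf R^d$ into $g=\lceil d/B\rceil$ consecutive blocks of size at most $B$, numbered $0,\dots,g-1$. Let $U_j$ be the space of row vectors that vanish on the blocks before block $j$, so $U_0=\mathbf R^d$ and $U_g=\{0\}$. For a finite set $X$ let $H(X)$ be the convex hull of $X\cup-X\cup\{0\}$. With $\theta=3/\delta$, define
$$E(X)=\mathrm{conv}\bigcup_{j<g}\theta^j\bigl(H(X)\cap U_j\bigr).$$
Thus $E(X)$ magnifies those combinations of vectors in which the early blocks cancel. It is monotone in $X$. An upper triangular matrix $T$ maps each $U_j$ into itself, so
$$H(X)\subseteq E(X)\subseteq\theta^{g-1}H(X),\qquad E(X)\,T\subseteq E(XT). \tag{2}$$
The benefit of the magnification is that few vectors suffice to preserve $E(X)$ almost exactly.

**Lemma 4.** *Given a finite set $X\subseteq\mathbf Q^d$ and $0<\delta\le1/4$, we can in time $\delta^{-O(B)}\mathrm{poly}$ find $X'\subseteq X$ with $|X'|\le d(d+1)\delta^{-O(B)}$ and $(1-2\delta)E(X)\subseteq E(X')$.*

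*Proof.* Let $C_j=H(X)\cap U_j$, and apply Lemma 3 to the projection of $C_j$ on block $j$. By linear programming, lift each net point to a point of $C_j$, written as a convex combination of at most $d+1$ points of $X\cup-X\cup\{0\}$. Let $X'$ consist of the members of $X$ used for any $j$. The lifted points for block $j$ then lie in $H(X')\cap U_j$.

Let $z\in C_j$. There are a lifted point $p$ and a point $z'\in C_j$ such that $z-p-\delta z'$ vanishes on block $j$. This difference lies in $3H(X)\cap U_{j+1}=\delta\theta\,C_{j+1}$. Multiplying by $\theta^j$ gives $\theta^jz\in E(X')+2\delta E(X)$. The right-hand side is convex, so
$$E(X)\subseteq E(X')+2\delta E(X).$$
The claim follows by comparing support functions. □

**Lemma 5.** *Let $T_v$, $v\in V$, be strictly upper triangular rational $d\times d$ matrices, let $x,y$ be rational vectors, and let $0<\delta\le1/4$. In time $\delta^{-O(B)}\mathrm{poly}$ we can find a word $\hat w$ shorter than $d$ such that, for all $w\in V^*$,*
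$$|xT_{\hat w}y|\ge(1-2\delta)^{|w|}(\delta/3)^{(d-1)/B}\,|xT_wy|. \tag{3}$$

*Proof.* Let $X_0=\{x\}$. For $1\le t<d$, obtain $X_t$ by applying Lemma 4 to $\bigcup_vX_{t-1}T_v$. Every retained vector equals $xT_u$ for a known word $u$, and so has polynomial bit size. Return the retained word that maximizes $|xT_uy|$.

By (2) and Lemma 4, every $v\in V$ satisfies
$$(1-2\delta)\,E(X_{t-1})\,T_v\subseteq E(X_t). \tag{4}$$
Hence $(1-2\delta)^txT_w\in E(X_t)\subseteq\theta^{g-1}H(X_t)$ for every word $w$ of length $t<d$. Since $g-1\le(d-1)/B$, this gives (3). Longer words have $T_w=0$. □

**Proposition 2.** *Fix an alphabet and $\epsilon>0$. The consensus probability and the $L_\infty$-distance can be approximated in deterministic polynomial time*

- *within $2^{\epsilon n/\log n}$ for acyclic models, and*
- *within $2^{\epsilon n/\log^2n}$ for layered models.*

*Proof.* Let $B=\lceil C\log n\rceil$ for a sufficiently large constant $C$.

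For acyclic models, a topological order makes all $Q_\sigma$ strictly upper triangular. Apply Lemma 5 with $\delta=1/4$, taking as symbols the polynomially many words of length $1,\dots,B$. An optimal word consists of at most $\lceil n/B\rceil$ such symbols, so (3) gives the factor $2^{O(n/B)}$.

For layered models, $xQ_w$ is supported on layer $|w|$, where the layers of a pair are merged by index. Group the layers into windows of $B$ consecutive layers. In each complete window choose a layer of least width $W$. If the window has $n_j$ states, then $W\le n_j/B$. Extend the retained words in all possible ways, prune by Lemma 4 at the chosen layers only, and return the best word seen. Fewer than $2B$ symbols are added between prunings or after the last one.

If $W\ge B/4$, prune with block size $B$ and $\delta=1/4$. By (2), the hull $H$ shrinks by a factor of at most $2\cdot12^{W/B}$. If $W<B/4$, prune with a single block of size $W$ and $\delta=W/B$. Then $H$ shrinks by at most $(1-2W/B)^{-1}$, and $\delta^{-O(W)}=2^{O(B)}$. In both cases the time is polynomial and the loss is $2^{O(W/B)}$. The total loss is $2^{O(\sum_jn_j/B^2)}=2^{O(n/B^2)}$. □

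## 5 Comparing General Models

With cycles there is no triangular form, and an optimal string can be exponentially long. We will rewrite strings over a new, exponentially large set of symbols $V$ whose matrices are strong contractions. This set is accessed through a distribution $\nu$ from which a symbol and its matrix can be sampled in polynomial time. We first adapt Lemma 5 to such access, using the sample compression argument of [13].

**Lemma 6.** *Let $\eta,\eta'>0$. With sample access to $V$, and in time polynomial also in $1/\eta$ and $1/\eta'$, the algorithm of Lemma 5 can be made to satisfy the following with probability at least $1-\eta'$: there is a set $G\subseteq V$ with $\nu(G)\ge1-\eta$ such that (3) holds for all $w\in G^*$.*

*Proof.* In round $t$ replace $V$ by $N$ fresh samples. Let $G_t$ be the set of all $v\in V$ satisfying (4). It contains all $N$ samples.

Let $s$ be the size bound of Lemma 4, which does not depend on $N$. Given $X_{t-1}$, the set $X_t$ is specified by at most $s$ pairs, each consisting of a member of $X_{t-1}$ and the index of a sample. For any fixed specification, at least $N-s$ samples are independent of the set it specifies. Therefore
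$$\Pr[\nu(G_t)<1-\eta/d]\le(sN+1)^s(1-\eta/d)^{N-s}.$$
This is at most $\eta'/d$ for an $N$ polynomial in $s,d,1/\eta$ and $1/\eta'$. Take $G=\bigcap_tG_t$. □

From now on $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. A *factor* of a word is a contiguous subword, possibly empty.

**Lemma 7.** *Suppose that $\|P_u\|\le C$ for every factor $u$ of $w$, and that $\|P'_v-P_v\|\le1/(2dC)$ for every symbol $v$ of $w$. If $|w|\le d$, or if the $P_v$ are strictly upper triangular $d\times d$ matrices, then $\|P'_w\|\le2C$.*

*Proof.* Use induction on $|w|$ and the identity
$$P'_w=P_w+\sum_{w=uvu'}P'_u(P'_v-P_v)P_{u'},$$
where $v$ is a single symbol. The sum has at most $d$ non-zero terms, each of norm at most $C/d$. □

The next lemma reduces contracting matrices to triangular ones. It searches for a suitable basis with the determinant-increasing exchanges used for barycentric spanners [1]. For $B\ge4$ put
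$$\tau=2^{-10}d^{-8},\qquad\kappa=\frac{(3B)^{1/B}}{1-2/B},\qquad\rho=2^{11}d^7\kappa^d=d^{O(1)}B^{O(d/B)} .$$

**Lemma 8.** *Let $A_v$, $v\in V$, be rational $d\times d$ matrices with $\|A_v\|\le\tau$, let $x,y$ be rational vectors, and let $0<\eta,\zeta<1$. In time $B^{O(B)}$ times a polynomial in $d$, $1/\eta$, $\log(1/\zeta)$ and the bit sizes, we can find a word $\hat w$ with the following property. With probability at least $2/3$ there is a set $G$ with $\nu(G)\ge1-\eta$ such that*
$$|xA_wy|\le\rho\,(|xA_{\hat w}y|+\zeta)\qquad\text{for all }w\in G^*.$$

*Proof.* Choose a rational $\zeta'\in(0,1]$ of polynomial bit size with $\zeta'\|y\|\le\zeta$. We maintain an invertible matrix $Y$, initially $\zeta'I$. Each row of $Y$ either has norm at most $\zeta'$ or equals $xA_u$ for a known word $u$.

To *test a vector* $z$ is to check whether some coordinate of $zY^{-1}$ exceeds $2$ in absolute value. If so, $z$ replaces the corresponding row of $Y$ and a new phase begins. To *test a word* $u$ is to test all rows of $YA_u$. Only $x$ and such rows are tested, so the condition on the rows is preserved. Each exchange at least doubles $|\det Y|$, and all rows have norm at most $\max(1,\|x\|)$. Hence there are polynomially many phases.

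A phase starts by computing a rational factorization
$$Y=LDR,\qquad D=\mathrm{diag}(\sigma_1,\dots,\sigma_d),\quad\sigma_1\ge\dots\ge\sigma_d>0,$$
where $L$, $R$ and their inverses have norm at most $2$. A singular value decomposition computed to polynomially many bits supplies $D$ and $R$, and we put $L=YR^{-1}D^{-1}$.

Let $A'_v=RA_vR^{-1}$, and let $T_v$ be its strictly upper triangular part. The entries of $A'_v$ are at most $4\tau$ in absolute value, so $\|T_v\|\le1$. For every positive diagonal matrix $\Omega$ with non-increasing diagonal, conjugation does not increase entries on or below the diagonal. Thus
$$\|\Omega(A'_v-T_v)\Omega^{-1}\|\le4d\tau. \tag{5}$$

The phase now makes three kinds of tests.

1. It tests $x$.
2. It tests polynomially many symbols sampled from $\nu$.
3. For each $i<j$ it applies Lemma 6, with $\delta=1/B$ and with $\eta/d^2$ in place of $\eta$, to maximize $|T_w(i,j)|$. Only coordinates $i,\dots,j$ are used. It then tests all factors of the resulting word $w_{ij}$.

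If no exchange occurs, we stop. We return the word of the row $xA_u$ with the largest $|xA_uy|$, or the empty word if there is no such row. Words grow by at most $d$ symbols per phase, so all bit sizes remain polynomial.

Consider the last phase. Any word $u$ that passes the test satisfies
$$\|DA'_uD^{-1}\|=\|L^{-1}(YA_uY^{-1})L\|\le8d. \tag{6}$$
Let $G$ consist of the symbols that would pass the test and that lie in all the sets provided by Lemma 6. If the symbols failing the test have measure above $\eta/d^2$, step 2 finds one with high probability. With sufficiently many samples, a union bound over all phases therefore gives $\nu(G)\ge1-\eta$ with probability at least $2/3$.

By (5), (6) and Lemma 7 we have $\|DT_{w_{ij}}D^{-1}\|\le16d$. Only words of length at most $j-i$ contribute to entry $(i,j)$, so (3) gives
$$|T_w(i,j)|\le16d\,\kappa^{j-i}\sigma_j/\sigma_i\qquad(w\in G^*,\ i\le j). \tag{7}$$
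The case $i=j$ is trivial. We claim that the right-hand side may be evaluated at any intermediate index:
$$|T_w(i,j)|\le128d^5\kappa^{k-i}\sigma_k/\sigma_i\qquad(w\in G^*,\ i\le k\le j). \tag{8}$$
For $k=i$ this follows from $\|T_w\|\le1$. For $k>i$ we may assume $|w|<d$. Splitting each path at its unique step from an index below $k$ to an index at least $k$ gives
$$T_w(i,j)=\sum_{w=uvu'}\ \sum_{i\le l<k\le l'}T_u(i,l)\,T_v(l,l')\,T_{u'}(l',j).$$
In absolute value, the first factor is at most $16d\kappa^{k-i}\sigma_l/\sigma_i$ by (7), the second is at most $8d\sigma_k/\sigma_l$ by (6), and the third is at most $1$. There are at most $d^3$ terms, which proves (8).

Now define
$$\omega_j=\min_{k\le j}\kappa^k\sigma_k,\qquad\Omega=\mathrm{diag}(\omega_1,\dots,\omega_d).$$
The $\omega_j$ are non-increasing, and $\sigma_j\le\omega_j\le\kappa^d\sigma_j$. For $i\le j$ and $w\in G^*$ we have
$$\omega_i|T_w(i,j)|\le128d^5\omega_j .$$
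Indeed, if the minimum defining $\omega_j$ is attained at some $k\le i$, then $\omega_i=\omega_j$ and we use $\|T_w\|\le1$. If it is attained at $k>i$, we use (8) and $\omega_i\le\kappa^i\sigma_i$.

Hence $\|\Omega T_w\Omega^{-1}\|\le128d^6$. By (5) and the choice of $\tau$, Lemma 7 gives $\|\Omega A'_w\Omega^{-1}\|\le256d^6$ for all $w\in G^*$, whatever their length. Since $x$ passed its test,
$$\|xR^{-1}\Omega^{-1}\|\le\|xR^{-1}D^{-1}\|=\|xY^{-1}L\|\le4\sqrt d .$$
By the choice of $\hat w$,
$$\|\Omega Ry\|\le\kappa^d\|DRy\|=\kappa^d\|L^{-1}Yy\|\le2\sqrt d\,\kappa^d(|xA_{\hat w}y|+\zeta).$$
The lemma follows from $xA_wy=(xR^{-1}\Omega^{-1})(\Omega A'_w\Omega^{-1})(\Omega Ry)$. □

It remains to turn hidden Markov models into contracting matrices. Put $d=3n$, $\xi=\tau/n$ and $K=n/\xi^3$, which is a polynomially bounded integer. Multiply $Q_\dashv$ by $\xi^3$ and divide $y$ by $\xi^3$. This leaves $f$ unchanged.

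Call a word $u$ *heavy* if some row sum of $Q_u$ exceeds $\xi^3$, and *light* otherwise. Factors of heavy words are heavy, and words containing $\dashv$ are light. The matrices of all words of a given length have a substochastic sum, so there are at most $K$ heavy words of each length. The heavy words of length at most $6K$ can therefore be listed in polynomial time, by extending them one symbol at a time. As in the theorem of Morse and Hedlund [16], having few factors forces periodicity.

**Lemma 9.** *Every word in $\Sigma^*\dashv$ is a concatenation of words $uz^ks$, where $k\ge0$, the words $u,z$ are heavy and of length at most $K$, and $s$ is a light word of length at most $6K$ whose proper prefixes are heavy.*

*Proof.* A heavy word of length $6K$ has $K+1$ occurrences of factors of length $5K$, and two of them are the same word. Hence its positions $K+1,\dots,5K$ have a period of at most $K$.

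It suffices to split off one word $uz^ks$ from the front of any $t\in\Sigma^*\dashv$. If $t$ has a light prefix of length at most $6K$, let $s$ be the shortest one and let $u,z$ be empty.

Otherwise the first $6K$ symbols of $t$ form a heavy word. Then $t=uz^kt'$ with $k=0$, where $u,z$ are heavy, $|u|=K$, $1\le|z|\le K$, and $t'$ begins with the first $4K$ symbols of $zzz\cdots$. Increase $k$ as far as possible while keeping this property of $t'$.

Suppose $t'$ had a heavy prefix of length $6K$. Its positions $K+1,\dots,5K$ would have a period $p\le K$. For $i=4K+1,\dots,5K$ we would obtain, by induction,
$$t'_i=t'_{i-p}=t'_{i-p-|z|}=t'_{i-|z|}.$$
So $t'$ would agree with $zzz\cdots$ for $5K$ symbols, contradicting the maximality of $k$. Since $t'$ itself is light, it has a light prefix of length at most $6K$. Let $s$ be the shortest one. □

The exponents $k$ can be exponentially large, and sampling may never hit the right one. However, every exponent is a sum of two typical ones, and this is enough.

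**Proposition 3.** *For arbitrary models over an arbitrary alphabet, and for any $B\ge4$, the consensus probability and the $L_\infty$-distance can be approximated within $n^{O(1)}B^{O(n/B)}$ in randomized time $B^{O(B)}\mathrm{poly}$. In particular, for every $\epsilon>0$ they can be approximated within*
$$2^{\epsilon n(\log\log n)^2/\log n}$$
*in randomized polynomial time. A string achieving this approximation is returned in compressed form.*

*Proof.* By Sect. 2 we may assume $\mathrm{opt}\ge\lambda$. View $\mathbf R^d$ as three copies of $\mathbf R^n$, with $x$ and $y$ in the first. For $u,z,s$ as in Lemma 9 and $0\le h<2^J$, introduce the following symbols and matrices $A_v$:

- $(1,u,z,h)$ maps the first copy to the second by $\xi Q_uQ_z^h$;
- $(2,u,z,h)$ maps the second copy to the third by $\xi Q_uQ_z^h$;
- $(3,s)$ maps the third copy to the first by $\xi^{-2}Q_s$.

Each $A_v$ has a single non-negative $n\times n$ block with row sums at most $\xi$, so $\|A_v\|\le\tau$. The value $xA_wy$ is zero unless the types in $w$ follow the pattern $(123)^*$. In that case the powers of $\xi$ cancel, and the value is that of $f$ on the word spelled by $w$.

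The *shape* of a symbol is the symbol with $h$ omitted. The number $F$ of shapes is polynomial. To sample from $\nu$, choose a shape uniformly. If it needs an exponent, choose $i$ uniformly from $\{0,\dots,J\}$ and then $h$ uniformly from $\{0,\dots,2^i-1\}$.

Put $\eta=1/(5F(J+1))$ and suppose that $\nu(G)\ge1-\eta$. Then $G$ contains all symbols of type 3. Given $k<2^J$, take the least $i$ with $2^i\ge k+1$. For each shape, at most $2^i/5<2(k+1)/5$ exponents in $\{0,\dots,k\}$ give a symbol outside $G$. Hence there is an $h$ such that both $(1,u,z,h)$ and $(2,\varnothing,z,k-h)$ lie in $G$, where $\varnothing$ is the empty word. By Lemma 9, an optimal word is therefore spelled by a word in $G^*$.

The matrices $A_v$ can have exponential bit size, so we round them. Take a rational $\zeta\le\lambda/(6\rho)$ of polynomial bit size. Repeated squaring with downward rounding gives matrices $0\le\tilde A_v\le A_v$ with $\|A_v-\tilde A_v\|\le\zeta/(\|x\|\|y\|)$. Polynomially many bits suffice, because squaring a substochastic matrix at most doubles the error in the maximum row sum norm. We still have $\|\tilde A_v\|\le\tau$, and the value of a word of length $t$ changes by at most $t\tau^{t-1}\zeta\le\zeta$.

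Apply Lemma 8 to the matrices $\tilde A_v$, and let $a=|x\tilde A_{\hat w}y|$. With probability at least $2/3$ we have $\mathrm{opt}-\zeta\le\rho(a+\zeta)$, and then
$$\mathrm{opt}\ge|xA_{\hat w}y|\ge a-\zeta\ge\mathrm{opt}/\rho-3\zeta\ge\mathrm{opt}/(2\rho).$$
Return $a-\zeta$ and $\hat w$. For the polynomial time claim take $B=\lceil C\log n/\log\log n\rceil$ with a sufficiently large constant $C$. □

**Corollary 2.** *Assume SH for randomized algorithms, and fix an alphabet with at least two symbols. The following hold for both the consensus probability and the $L_\infty$-distance.*

- *The factor $2^{n/(\log n)^c}$ is achievable in randomized polynomial time for every $c<1$ and for no $c>1$.*
- *For acyclic models it is achievable exactly when $c\le1$, and for layered models exactly when $c\le2$.*
- *For $0<\beta<1$, the factor $2^{n^{1-\beta}}$ is achievable in time $2^{n^{\beta+o(1)}}\mathrm{poly}$, and the exponent $\beta$ in this time bound is optimal.*

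*Proof.* Combine Propositions 1–3 and Corollary 1. For the last upper bound take $B=\lceil n^\beta\log^2n\rceil$. □

## 6 Conclusion

The inapproximability factor $n^{1/2-\epsilon}$ of [14], and its amplified form $2^{n^{1-\epsilon}}$, can be raised to $2^{n/(\log n)^{1+\epsilon}}$ for binary models under SH, and the power of the logarithm is best possible. At this level of precision, comparing two models under the $L_\infty$-norm is no harder than finding the consensus string of one. Layered models are easier, with the power $2$ in place of $1$.

For fixed alphabets our bounds still differ by a factor $(\log n)^{o(1)}$ in the exponent. In particular, we do not know whether cyclic binary models admit the factor $2^{\epsilon n/\log n}$ obtained for acyclic ones. We also do not know whether Proposition 3 can be derandomized.
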